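# Finite-sample coverage of Bayesian two-piece regression with arbitrary errors and a Gaussian covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals from a misspecified regression model usually carry no frequentist guarantee. We prove such a guarantee for linear regression with two-piece Laplace errors when the skewness parameter is estimated. Suppose that, given the other covariates, the covariate of interest follows a normal linear model and is independent of the errors. We give an explicit improper prior, whose scale component amounts to raising the likelihood to a power just below 1/2, under which every equal-tailed credible interval for that coefficient has at least its nominal coverage. This holds for $p$ coefficients and every sample size $n>2p+8$, and the errors may be skewed, dependent, discrete or without moments. The proof shows that the integrated likelihood is superharmonic, and that this property alone implies coverage. Versions hold for normal, logistic and Student-$t$ baselines with bounded skewness, and for testing the absence of an effect with censored responses. In large samples, for independent and identically distributed errors with a finite mean and a regularity condition, the covariates need not be Gaussian, and the intervals are at most $\sqrt3$ times as long as those of least squares. The power 1/2 cannot be increased, and no fixed positive power suffices if the skewness is held fixed.

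**Keywords:** Accelerated failure time model; frequentist coverage; misspecification; superharmonic function; two-piece distributions.

*Classification codes:* 62F15; 62F25; 62F35; 62J05; 62N03

## 1. Introduction

Flexible error distributions are used in linear regression models (LRMs) because the true error distribution is unknown. Scale mixtures of normals accommodate outliers [6], and their two-piece versions also accommodate skewness. Rubio and Yu [16] equipped the latter models with a class of improper priors and gave conditions for the propriety of the posterior. In their simulations, with normal covariates and errors drawn from the fitted family, the credible intervals for the regression coefficients had good coverage. The practical case for these models, however, rests on what happens when the errors do not belong to the fitted family.

Existing theory gives little encouragement. Exact coverage of credible intervals is known in correctly specified group models [5]. Under misspecification the posterior and sampling variances differ, even asymptotically [10]. Bayesian quantile regression [23], which uses two-piece Laplace errors with a fixed skewness, is a prominent example. Remedies include sandwich adjustments [12, 17, 22] and a power of the likelihood tuned from the data [19, 20]; see also [8]. Their justification is asymptotic. Estimating the skewness of the two-piece Laplace model under misspecification was studied by Bera et al. [3] and by Rossell and Rubio [14], who obtained asymptotic normality with a sandwich covariance.

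One finite-sample fact is classical. By Fisher's geometric argument [7], the least squares $t$-interval is exact for any errors if the covariate is Gaussian and independent of them. A related Bayesian use of rotation invariance appears in [1]. That argument needs a likelihood that depends on the residuals through their Euclidean norm, which excludes the robust and skewed models. Conditional randomisation [4] yields exact tests from any statistic when the distribution of the covariate is known, but it does not validate the posterior quantiles themselves.

In this paper we prove a finite-sample coverage guarantee for two-piece LRMs. It requires a Gaussian covariate, as Fisher's argument does, and holds conditionally on an arbitrary vector of errors. We know of no earlier guarantee of this kind for a robust or skewed likelihood. There are two steps. First, equal-tailed credible intervals are conservative whenever the integrated likelihood is a superharmonic function of the residuals. This recalls Stein's theorem that a superharmonic marginal density gives a minimax estimator [18], although both the conclusion and the proof are different. Second, for suitable priors of the form proposed in [16], the integrated two-piece Laplace likelihood is superharmonic. Integration over the skewness is essential here. A parameter introduced to improve the fit thus turns out to protect the inference against every other departure from the error model.

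Section 2 recalls the two-piece family and superharmonic functions. Section 3 states the coverage results, and Section 4 treats censored responses. Section 5 considers large samples, where we allow non-Gaussian covariates, bound the length of the intervals, and show that the power 1/2 is the best possible. All proofs are in the Supplemental Material that follows the Discussion.

## 2. Background on two-piece distributions and superharmonic functions

Let $f(\cdot\mid\delta)$ be a symmetric unimodal density with shape parameter $\delta$. In the parameterisation of [11], the two-piece distribution $\mathrm{TP}(0,\sigma,\delta,\gamma;f)$ has density

$$
g(z\mid\sigma,\delta,\gamma)=\frac1\sigma f\Big(\frac{z}{\sigma(1+\gamma)}\,\Big|\,\delta\Big)I(z<0)+\frac1\sigma f\Big(\frac{z}{\sigma(1-\gamma)}\,\Big|\,\delta\Big)I(z\ge0), \tag{1}
$$

with $\sigma>0$ and $\gamma\in(-1,1)$. The mass to the left of the mode is $\tau=(1+\gamma)/2$. The choice $f(z)=e^{-|z|}/2$ gives the two-piece Laplace distribution.

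Throughout, $\mathbf Z\sim N(0,I_n)$. We call a measurable function $M:\mathbb R^n\to[0,\infty]$ *superharmonic* if

$$
\mathbb E\,M(\mathbf r+\sqrt t\,\mathbf Z)\le M(\mathbf r)\qquad\text{for all }\mathbf r\in\mathbb R^n,\ t>0. \tag{2}
$$

We use two standard properties.

1. A bounded continuous $M\ge0$ with $\Delta M\le0$ in the sense of distributions is superharmonic. Indeed, by the heat equation the left side of (2) is nonincreasing in $t$, and it tends to $M(\mathbf r)$ as $t\downarrow0$.
2. Condition (2) is preserved by translations, dilations, integration against positive $\sigma$-finite measures, and increasing limits.

## 3. Linear regression with two-piece errors

The working model is

$$
y_j=\beta x_j+\mathbf w_j^\top\boldsymbol\eta+\varepsilon_j,\qquad \varepsilon_j\overset{i.i.d.}{\sim}\mathrm{TP}(0,\sigma,\delta,\gamma;f),\qquad j=1,\dots,n, \tag{3}
$$

where $\beta$ is the coefficient of interest. The design matrix $\mathbf X=(\mathbf x,\mathbf W)$ is $n\times p$. The matrix $\mathbf W$ has full column rank and contains a column of ones. Following [16], we use the prior structure

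$$
\pi(\beta,\boldsymbol\eta,\sigma,\delta,\gamma)\propto\frac{\pi(\gamma)\pi(\delta)}{\sigma^{q}},\qquad k=n+q-1, \tag{4}
$$

with $\pi(\gamma)$ and $\pi(\delta)$ proper. In contrast to [16], we allow $q$ to be negative and to depend on $n$. Our conditions are stated in terms of $k$.

The data need not follow (3). In this section we assume only the following.

**Assumption A.** We have $\mathbf y=\beta_0\mathbf x+\mathbf e$. Conditionally on $(\mathbf W,\mathbf e)$, the covariate satisfies $\mathbf x\sim N(\mathbf W\mathbf c,s^2I_n)$ for some unknown $\mathbf c$ and $s>0$.

The vector $\mathbf e$ contains both the errors and the effect of $\mathbf W$, which need not be linear. Its entries may be dependent, tied, contaminated or deterministic. If the covariates in a LRM are i.i.d. multivariate normal and independent of the errors, Assumption A holds for each slope. This covers the uncensored simulation scenarios of [16].

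For $0<\alpha\le1/2$, let $\underline\beta_\alpha$ and $\overline\beta_\alpha$ be the $\alpha$ and $1-\alpha$ posterior quantiles of $\beta$. If the posterior is improper we set them to $-\infty$ and $+\infty$. Define the integrated likelihood of a residual vector by

$$
M(\mathbf r)=\int\prod_{j=1}^n g(r_j-\mu\mid\sigma,\delta,\gamma)\,\frac{\pi(\gamma)\pi(\delta)}{\sigma^q}\,d\mu\,d\sigma\,d\delta\,d\gamma. \tag{5}
$$

**Theorem 1.** *Consider the model (3)–(4) with $f>0$. Suppose that $M$ is superharmonic and that Assumption A holds. Then, for every $0<\alpha\le1/2$,*

$$
\mathbb P(\beta_0<\underline\beta_\alpha\mid\mathbf W,\mathbf e)\le\alpha,\qquad \mathbb P(\beta_0>\overline\beta_\alpha\mid\mathbf W,\mathbf e)\le\alpha. \tag{6}
$$

*In particular, every equal-tailed credible interval for $\beta$ has at least its nominal coverage.*

A wrong value of $\beta$ adds independent Gaussian noise to the residuals, and (2) says that such noise does not increase the integrated likelihood on average. Theorem 1 turns this statement about averages into one about posterior quantiles, with no loss in the level. The next theorem is our main result.

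**Theorem 2.** *Consider the model (3)–(4) with $f$ the Laplace density, $\pi(\gamma)\propto(1-\gamma^2)^{a-1}$, and*

$$
a\ge\frac52,\qquad p<k\le\frac{n-3a}{2}. \tag{7}
$$

*Then $M$ is superharmonic. Consequently, under Assumption A, the bounds (6) hold for every error vector $\mathbf e$. The posterior is proper whenever $\mathbf X$ has full column rank and $\mathbf y$ is outside its column space $\mathcal C(\mathbf X)$. Under Assumption A this has probability one if $\mathbf e\notin\mathcal C(\mathbf W)$.*

For smooth baselines, Theorem 1 applies when the skewness is bounded away from $\pm1$.

**Corollary 1.** *Consider the model (3)–(4), where $\pi(\gamma)$ is any probability measure on $[-\gamma_0,\gamma_0]$ and $0\le\gamma_0<1$. Let $f$ and $\lambda$ be one of the following:*

*(i) normal, with $\lambda=1$;*

*(ii) logistic, with $\lambda=\log(2+\sqrt3)/\sqrt3\approx0.76$;*

*(iii) Student-$t$, with any proper prior on the degrees of freedom $\delta\in[\delta_0,\infty)$, $\delta_0>0$, and $\lambda=(\delta_0+1)/(\delta_0+3)$.*

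*If*

$$
p<k\le n\lambda\Big(\frac{1-\gamma_0}{1+\gamma_0}\Big)^2-2,
$$

*then $M$ is superharmonic, and (6) holds under Assumption A.*

The case $\gamma_0=0$ gives a guarantee for ordinary Student-$t$ regression. With five degrees of freedom, for example, one may take $k=3n/4-2$.

### Choice of the prior for $\gamma$ and $\sigma$

The prior on $\gamma$ in Theorem 2 is the $\mathrm{Beta}(a,a)$ prior on $\tau$, a member of the family proposed in [15]. For $n>2p+8$, a simple choice that satisfies (7) is $a=5/2$ and $k=n/2-4$, that is,

$$
\pi(\beta,\boldsymbol\eta,\sigma,\gamma)\propto\sigma^{n/2+3}(1-\gamma^2)^{3/2}. \tag{8}
$$

Let $\rho_\tau(r)=r\{\tau-I(r<0)\}$ be the check function. Integrating out $\sigma$ in the Laplace model gives

$$
\pi(\beta,\boldsymbol\eta,\tau\mid\mathbf y)\propto\{\tau(1-\tau)\}^{k+a-1}\Big\{\sum_{j=1}^n\rho_\tau(y_j-\beta x_j-\mathbf w_j^\top\boldsymbol\eta)\Big\}^{-k}. \tag{9}
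$$

The same expression results from taking $q=1$ and raising the likelihood to the power $k/n$. The prior (8) therefore corresponds to a power just below 1/2. No density or variance has to be estimated in order to use it.

## 4. Accelerated failure time models

Now let $y_j$ be the logarithm of a survival time, known only to lie in a set $I_j$. This set is a point for an uncensored observation and an interval, possibly unbounded, for a censored one. A censored observation contributes the probability of $I_j$ under (3) to the likelihood. Write $\mathcal E=(I_j-\beta_0x_j)_{j\le n}$.

**Corollary 2.** *Take the baseline and prior of Theorem 2 or Corollary 1. Suppose that $\mathbf x\sim N(\mathbf W\mathbf c,s^2I_n)$ conditionally on $(\mathbf W,\mathcal E)$.*

*(i) The bounds (6) hold conditionally on $(\mathbf W,\mathcal E)$.*

*(ii) Let $B$ be the Bayes factor against $\beta=\beta_0$, with any fixed proper prior on $\beta$ under the alternative and the prior (4) on the remaining parameters. If the marginal likelihood under the null is finite, then $\mathbb E(B\mid\mathbf W,\mathcal E)\le1$. Hence $\mathbb P(B\ge1/\alpha\mid\mathbf W,\mathcal E)\le\alpha$.*

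*(iii) In the Laplace case with $n_c$ censored observations, the posterior is proper if $k-n_c>p$, the design matrix $\mathbf X_o$ of the uncensored observations has full column rank, and $\mathbf y_o\notin\mathcal C(\mathbf X_o)$.*

The main application is to $\beta_0=0$. Suppose that, given $\mathbf W$, the Gaussian covariate is independent of the survival and censoring times. Then an equal-tailed $1-\alpha$ credible interval excludes zero with probability at most $\alpha$. The censoring may be of any type, and it may be informative. For $\beta_0\ne0$ the hypothesis requires the censoring to shift with $\beta_0x_j$, so a fixed end of follow-up is not covered in that case.

## 5. Large-sample behaviour and sharpness

In this section $f$ is the Laplace density, $p$ is fixed, and there is no censoring. The rows $\mathbf X_j$ of $\mathbf X$ are i.i.d., not necessarily Gaussian, and $\Sigma=\mathbb E\mathbf X_j\mathbf X_j^\top$ is finite and nonsingular. Let $V$ be the diagonal entry of $\Sigma^{-1}$ that corresponds to $\beta$. The data satisfy $y_j=\beta_0x_j+\mathbf w_j^\top\boldsymbol\eta_0+\varepsilon_j$, where the $\varepsilon_j$ are i.i.d. with distribution function $G$, have a finite mean, and are independent of the covariates. Put

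$$
A(m)=\mathbb E(m-\varepsilon)_+,\qquad B(m)=\mathbb E(\varepsilon-m)_+,
$$

$$
H(m)=\inf_{0<\tau<1}\Big\{\frac{A(m)}{\tau}+\frac{B(m)}{1-\tau}\Big\}=\Big\{\sqrt{A(m)}+\sqrt{B(m)}\Big\}^2. \tag{10}
$$

The smallest expected negative log-likelihood among two-piece Laplace densities with mode $m$ is $1+\log H(m)$. We call $G$ *regular* if $H$ has a unique minimiser $m_0$ and $G$ is continuously differentiable near $m_0$. We then write

$$
h=H(m_0),\qquad \tau_0=G(m_0),\qquad \omega=h\,G'(m_0).
$$

Thus $\omega$ is the ratio of the true density to the best fitting density at the fitted mode. Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

**Theorem 3.** *Let $G$ be regular, let $\pi(\gamma)$ be a fixed positive probability density, and let $k/n\to\vartheta\in(0,\infty)$. Then*

$$
\omega\ge\tfrac12,\qquad h^2\le3\operatorname{Var}(\varepsilon). \tag{11}
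$$

*The equal-tailed $1-\alpha$ credible interval for $\beta$ satisfies*

$$
\text{coverage}\to2\Phi\big(z\sqrt{\omega/\vartheta}\big)-1,\qquad \sqrt n\times\text{length}\overset{P}{\to}2zh\sqrt{\frac{\tau_0(1-\tau_0)V}{\vartheta\,\omega}}. \tag{12}
$$

*If instead $\gamma$ is fixed, let $\tau_0=(1+\gamma)/2$, and replace regularity by the assumption that $G$ has a positive continuous density near its $\tau_0$-quantile $m_0$. Then (12) holds with $h=A(m_0)/\tau_0+B(m_0)/(1-\tau_0)$ and $\omega=hG'(m_0)$.*

The limits (12) are the usual sandwich calculation [10, 14, 22], which we prove under a first moment only. The relevant point is (11). When the skewness is free, the fit cannot settle at a quantile where the true density is less than half the fitted one. For symmetric unimodal $G$, (11) gives the lower bound 1/3 of Hodges and Lehmann [9] for the efficiency of the median.

**Corollary 3.** *In the setting of Theorem 3 the following hold.*

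*(i) For $\vartheta=1/2$, as with the prior (8), the limiting coverage is at least $1-\alpha$ for every regular $G$. If $G$ also has finite variance, the limiting ratio of the length to that of the least squares interval is at most $\sqrt3$. It equals $\{(1-\gamma^2)/(1+\gamma^2)\}^{1/2}$ when $G$ is two-piece Laplace with skewness $\gamma$.*

*(ii) The infimum of the limiting coverage over regular $G$ is $2\Phi(z/\sqrt{2\vartheta})-1$. Hence (6) cannot hold for all $n$ and $\mathbf e$ if $\vartheta>1/2$.*

*(iii) If $\gamma$ is fixed, the infimum of the limiting coverage over $G$ is zero for every $\vartheta>0$.*

Part (ii) shows that the bound on $k$ in (7) is sharp to first order. It also applies to the priors with fixed $q$ used in [16], for which $\vartheta=1$. Their nominal 95% intervals have limiting coverage of at least 83.4% for every regular $G$. By part (iii), Bayesian quantile regression with the same prior on $\sigma$ has no such floor.

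## 6. Discussion

We have shown that a two-piece Laplace posterior gives valid finite-sample intervals for the coefficient of a Gaussian covariate, whatever the errors may be, provided that they are independent of that covariate given the others. The price of the prior (8) is a factor of about $\sqrt2$ in length relative to $q=1$, and Corollary 3 shows that this cannot be reduced by another choice of $q$. In return, the intervals shrink at the rate $n^{-1/2}$ for regular errors even when their variance is infinite.

The guarantee concerns slopes and equal-tailed intervals. It does not cover the intercept, the error parameters, predictions, or heteroscedasticity driven by the covariate of interest. For non-Gaussian covariates our result is only asymptotic. We do not know whether Theorem 2 extends to the Jeffreys prior on $\gamma$, which has $a=1/2$. Theorem 1 uses no property of two-piece densities, so it can be applied to other working likelihoods by checking (2).

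## Supplemental Material

### S1. A dispersion inequality

Let $\mathcal L=\Delta-\mathbf z\cdot\nabla$ be the Ornstein–Uhlenbeck operator on $\mathbb R^n$. In this subsection all functions inside expectations are evaluated at $\mathbf Z$. The proof below combines two standard devices: the derivation of a Hardy inequality from a positive supersolution, and duality with the integrated Bochner formula, as in proofs of the Brascamp–Lieb variance inequality (see [2]).

**Lemma 1.** *Let $N_1,N_2$ be smooth positive functions with $\mathcal LN_i\le N_i$, and put $\ell=\log(N_1/N_2)$. For every smooth nondecreasing $\chi:\mathbb R\to[0,1]$,*

$$
\operatorname{Var}\chi(\ell)\le\mathbb E\chi'(\ell). \tag{13}
$$

*If $\ell(\mathbf Z)$ is symmetrically distributed about zero, then $\mathbb P(\ell>v)\le1/(1+e^v)$ for all $v\ge0$.*

*Proof.* Put $a_i=\log N_i$, so that $\mathcal La_i+|\nabla a_i|^2\le1$. Write $\chi=\chi(\ell)$ and $\chi'=\chi'(\ell)$, and let $Y=(1-\chi)\nabla a_1+\chi\nabla a_2$. By convexity of $|\cdot|^2$,

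$$
\operatorname{div}Y-\mathbf z\cdot Y=(1-\chi)\mathcal La_1+\chi\mathcal La_2-\chi'|\nabla\ell|^2\le1-|Y|^2-\chi'|\nabla\ell|^2 .
$$

Multiply by $\psi^2$, where $\psi\in C_c^\infty(\mathbb R^n)$, and integrate by parts against the Gaussian measure. This gives

$$
\mathbb E\big[\chi'|\nabla\ell|^2\psi^2\big]\le\mathbb E\big[\psi^2-\psi^2|Y|^2+2\psi\,\nabla\psi\cdot Y\big]\le\mathbb E\big[\psi^2+|\nabla\psi|^2\big].
$$

Take $w\in C_c^\infty(\mathbb R^n)$, apply this inequality to $\psi=\partial_jw$, and sum over $j$:

$$
\mathbb E\big[\chi'|\nabla\ell|^2|\nabla w|^2\big]\le\mathbb E\Big[|\nabla w|^2+\sum_{i,j}(\partial_i\partial_jw)^2\Big]=\mathbb E(\mathcal Lw)^2 .
$$

The equality is Bochner's formula, which follows from $\partial_j\mathcal Lw=\mathcal L\partial_jw-\partial_jw$. Integration by parts and the Cauchy–Schwarz inequality now give

$$
\big|\mathbb E[\chi\,\mathcal Lw]\big|=\big|\mathbb E[\chi'\,\nabla\ell\cdot\nabla w]\big|\le(\mathbb E\chi')^{1/2}\{\mathbb E(\mathcal Lw)^2\}^{1/2}.
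$$

The functions $\mathcal Lw$ are dense among the square integrable functions of mean zero. Indeed, every nonconstant Hermite polynomial is the image under $\mathcal L$ of a polynomial, and that polynomial can be cut off smoothly at a large radius. This proves (13).

Let $F$ be the distribution function of $\ell(\mathbf Z)$. Fix $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and put $\chi_{t,d}(v)=\chi((v-t)/d)$. Applying (13) and integrating over $t\in[t_1,t_2]$ gives

$$
\int_{t_1}^{t_2}\operatorname{Var}\chi_{t,d}(\ell)\,dt\le\mathbb E\chi_{t_1,d}(\ell)-\mathbb E\chi_{t_2,d}(\ell).
$$

Letting $d\downarrow0$, we obtain $\int_{t_1}^{t_2}F(1-F)\,dt\le F(t_2)-F(t_1)$. Hence $F'\ge F(1-F)$ almost everywhere.

Symmetry gives $F(0)\ge1/2$. If $F(v)=1$ there is nothing to prove. Otherwise $\log\{F/(1-F)\}$ is finite and nondecreasing on $[0,v]$, is nonnegative at 0, and has derivative at least 1 almost everywhere. Its value at $v$ is therefore at least $v$, which is the required bound. ∎

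The tail bound is attained when $n=1$, $N_1=\Phi/\Phi'$ and $N_2(z)=N_1(-z)$.

### S2. Proof of Theorem 1

Condition on $(\mathbf W,\mathbf e)$ and write $\mathbf x=\mathbf W\mathbf c+s\mathbf Z$. Let $\mathbf W_1$ be $\mathbf W$ without its column of ones, and define

$$
K(\mathbf r)=\int M(\mathbf e+\mathbf r-\mathbf W_1\boldsymbol\eta_1)\,d\boldsymbol\eta_1,\qquad N(\mathbf z)=\int_0^\infty K(u\mathbf z)\,du. \tag{14}
$$

When $p=2$ the first integral is absent. Both functions are positive, and both are superharmonic by property 2 of Section 2. Also, $N(b\mathbf z)=N(\mathbf z)/b$ for $b>0$.

The function $K$ is invariant under translations by $\mathcal C(\mathbf W)$. The marginal posterior density of $\beta$ at $\beta_0-u/s$ is therefore proportional to $K(u\mathbf Z)$. It follows that the posterior is proper exactly when $N(\mathbf Z)+N(-\mathbf Z)<\infty$, and in that case

$$
\frac{\Pi(\beta<\beta_0\mid\mathbf y)}{\Pi(\beta>\beta_0\mid\mathbf y)}=\frac{N(\mathbf Z)}{N(-\mathbf Z)}. \tag{15}
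$$

If $N\equiv\infty$, then (6) holds by our convention. Suppose that $N(\mathbf z_0)<\infty$ for some $\mathbf z_0$, and put $N^t(\mathbf z)=\mathbb EN(\mathbf z+\sqrt t\,\mathbf Z)$. By (2), $N^t(\mathbf z_0)<\infty$ for every $t>0$. For $(\mathbf z,t)$ in a compact subset of $\mathbb R^n\times(0,\infty)$, the Gaussian kernel and each of its derivatives are bounded by a multiple of a Gaussian kernel centred at $\mathbf z_0$ with a larger variance. Thus $N^t(\mathbf z)$ is finite, positive and smooth in $(\mathbf z,t)$, and $N$ is locally integrable.

By (2) and the semigroup property, $N^t$ is nonincreasing in $t$. Hence $\Delta N^t=2\partial_tN^t\le0$. Homogeneity gives $N^{b^2t}(b\mathbf z)=N^t(\mathbf z)/b$, and differentiating at $b=1$ yields $\mathbf z\cdot\nabla N^t+t\Delta N^t=-N^t$. Therefore

$$
\mathcal LN^t=(1+t)\Delta N^t+N^t\le N^t.
$$

The function $\mathbf z\mapsto N^t(-\mathbf z)$ satisfies the same inequality, and the logarithm of the ratio of the two is odd. Lemma 1 with $v=\log\{(1-\alpha)/\alpha\}$ gives

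$$
\mathbb P\Big(\frac{N^t(\mathbf Z)}{N^t(-\mathbf Z)}>\frac{1-\alpha}{\alpha}\Big)\le\alpha. \tag{16}
$$

We have $N^t\le N$. Lebesgue's differentiation theorem, applied to the restrictions of $N$ to balls, gives $\liminf_{t\downarrow0}N^t\ge N$ almost everywhere. So $N^t\to N<\infty$ almost everywhere, and by Fatou's lemma (16) holds with $N$ in place of $N^t$.

The posterior density is positive, so by (15) the resulting event is exactly $\{\beta_0>\overline\beta_\alpha\}$. Replacing $\mathbf Z$ by $-\mathbf Z$ gives the other bound in (6). ∎

### S3. Proof of Theorem 2

We first isolate the contribution of the skewness parameter.

**Lemma 2.** *Let $A,B>0$, $a\ge5/2$ and $0<k\le(n-3a)/2$. For $l\in\mathbb R$ put*

$$
S=\frac A\tau+\frac B{1-\tau},\qquad Q(\tau)=(l-n\tau)^2-(l-2l\tau+n\tau^2).
$$

*Then $\int_0^1Q(\tau)\,S^{-k-2}\{\tau(1-\tau)\}^{a-3}\,d\tau\ge0$.*

*Proof.* Put $\kappa=k+2$, $b=a-2\ge1/2$ and $u=\log\{\tau/(1-\tau)\}$. In this proof, $\mathbb E$ refers to the probability density on $u\in\mathbb R$ proportional to $\{\tau(1-\tau)\}^bS^{-\kappa}$. We must show that $\mathbb EQ\ge0$. Define

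$$
T=\mathbb E[\tau(1-\tau)],\qquad U=\mathbb E(1-2\tau)^2=1-4T .
$$

Since $Q=l^2-l\{1+2(n-1)\tau\}+n(n-1)\tau^2$, minimising $\mathbb EQ$ over $l$ gives

$$
\mathbb EQ\ge(n-1)^2\operatorname{Var}\tau-(n-1)T-\tfrac14. \tag{17}
$$

Let $\xi=A/(\tau S)\in(0,1)$, and let primes denote derivatives in $u$. Then $\tau'=\tau(1-\tau)$, $\xi'=-\xi(1-\xi)$ and $(\log S)'=\tau-\xi$. The logarithmic derivative of the density is thus

$$
\Lambda=b(1-2\tau)+\kappa(\xi-\tau).
$$

The density vanishes at $\pm\infty$. For every bounded $\psi$ with a bounded continuous derivative we therefore have

$$
\mathbb E[\psi\Lambda]=-\mathbb E\psi'. \tag{18}
$$

In particular, $\mathbb E\Lambda=0$ and $\mathbb E[\tau\Lambda]=-T$. Put $J=\mathbb E\Lambda^2$. Expanding $\operatorname{Var}\{(n-1)\tau+\Lambda\}\ge0$ gives $(n-1)^2\operatorname{Var}\tau\ge2(n-1)T-J$. Since $1/4=T+U/4$, inequality (17) implies

$$
\mathbb EQ\ge(n-2)T-J-U/4. \tag{19}
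$$

We now compute $J$ exactly. Let $D=\mathbb E[\xi(1-\xi)]-T$, and note that

$$
\xi(1-\xi)-\tau(1-\tau)=(\xi-\tau)(1-\tau-\xi).
$$

Applying (18) to $\psi=\Lambda$, $\psi=1-2\tau$ and $\psi=1-\tau-\xi$ gives, respectively,

$$
\begin{aligned}
J&=2(\kappa+b)T+\kappa D,\\
\kappa\,\mathbb E[(1-2\tau)(\xi-\tau)]&=2T-bU,\\
(\kappa+1)D&=-b\,\mathbb E[(1-2\tau)(1-\tau-\xi)].
\end{aligned}
$$

Because $1-\tau-\xi=(1-2\tau)-(\xi-\tau)$, the last expectation equals $U-(2T-bU)/\kappa$. Hence

$$
J=\Big(2\kappa+2b+\frac{2b}{\kappa+1}\Big)T-\frac{b(\kappa+b)}{\kappa+1}\,U .
$$

Substituting in (19), we find

$$
\mathbb EQ\ge\Big(n-2-2\kappa-2b-\frac{2b}{\kappa+1}\Big)T+\Big(\frac{b(\kappa+b)}{\kappa+1}-\frac14\Big)U .
$$

The first coefficient is at least $n-2-2\kappa-3b=n-2k-3a\ge0$. The second is nonnegative because $b\ge1/2$. ∎

*Proof of Theorem 2.* The two-piece Laplace likelihood of $(r_j-\mu)_{j\le n}$ is $(2\sigma)^{-n}\exp\{-S/(2\sigma)\}$, where

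$$
S=\frac A\tau+\frac B{1-\tau},\qquad A=\sum_j(\mu-r_j)_+,\qquad B=\sum_j(r_j-\mu)_+ .
$$

Integrating out $\sigma$ shows that, up to a positive constant,

$$
M(\mathbf r)=\int_{\mathbb R}\int_0^1S^{-k}\{\tau(1-\tau)\}^{a-1}\,d\tau\,d\mu .
$$

For $d>0$, replace $t_+$ in $A$ and $B$ by $\varphi(t)=\{t+(t^2+d^2)^{1/2}\}/2$, and call the resulting integral $M_d$. Then $M_d\uparrow M$ as $d\downarrow0$, so it suffices to prove that $M_d$ is superharmonic. From now on $A$, $B$ and $S$ denote the smoothed quantities.

We have $A,B>0$ and $S\ge A+B\ge\{(\mu-r_1)^2+d^2\}^{1/2}$. Thus $S^{-k}$ and its derivatives in $(\mathbf r,\mu)$ of order at most two are bounded by a constant times

$$
\{\tau(1-\tau)\}^{-2}\{(\mu-r_1)^2+d^2\}^{-k/2}.
$$

Since $a>2$ and $k>1$, the function $M_d$ is bounded and may be differentiated twice under the integral sign. The same bound gives $\int_{\mathbb R}\partial_\mu^2(S^{-k})\,d\mu=0$.

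Put $p_j=\varphi'(\mu-r_j)\in(0,1)$ and $l=\sum_jp_j$. From $\varphi'(t)+\varphi'(-t)=1$ we obtain

$$
\frac{\partial S}{\partial r_j}=\frac{\tau-p_j}{\tau(1-\tau)},\qquad \frac{\partial S}{\partial\mu}=\frac{l-n\tau}{\tau(1-\tau)} .
$$

As $S$ is a sum of functions of the single variables $r_j-\mu$, we have $\Delta_{\mathbf r}S=\partial_\mu^2S$. The second derivatives of $S$ therefore cancel in the following difference:

$$
(\Delta_{\mathbf r}-\partial_\mu^2)S^{-k}=\frac{k(k+1)S^{-k-2}}{\{\tau(1-\tau)\}^2}\Big\{\sum_j(\tau-p_j)^2-(l-n\tau)^2\Big\}.
$$

Since $\sum_jp_j^2\le l$, the expression in large braces is at most $-Q(\tau)$. Integrating gives

$$
\Delta M_d\le-k(k+1)\int_{\mathbb R}\int_0^1Q(\tau)\,S^{-k-2}\{\tau(1-\tau)\}^{a-3}\,d\tau\,d\mu .
$$

For each $\mu$, the quantities $A$, $B$ and $l$ do not depend on $\tau$, so the inner integral is nonnegative by Lemma 2. Hence $\Delta M_d\le0$, and $M$ is superharmonic by properties 1 and 2 of Section 2. Theorem 1 now gives (6).

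For propriety, let $\boldsymbol\theta=(\beta,\boldsymbol\eta)$. If $\mathbf X$ has full column rank and $\mathbf y\notin\mathcal C(\mathbf X)$, the unsmoothed $S$ at the residuals $\mathbf y-\mathbf X\boldsymbol\theta$ satisfies

$$
S\ge\|\mathbf y-\mathbf X\boldsymbol\theta\|_1\ge c(1+|\boldsymbol\theta|)
$$

for some $c>0$. As $k>p$, the posterior is proper. If $\mathbf e\notin\mathcal C(\mathbf W)$, these two conditions fail only when $\mathbf x\in\mathcal C(\mathbf W,\mathbf e)$. That subspace has dimension $p<n$, so the event has probability zero under Assumption A. ∎

### S4. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\psi=-f'/f$, so that $z\psi(z)\ge0$. In each case there is a $c>0$, which may depend on $\delta$, such that

$$
f''(z)/f(z)\le c\{z\psi(z)-\lambda\},\qquad z\in\mathbb R. \tag{20}
$$

For the normal density, (20) is an equality with $c=1$.

For the logistic density, put $v=\tanh^2(z/2)$. Then $f''/f=(3v-1)/2$ and $z\psi=2\sum_{i\ge0}v^{i+1}/(2i+1)$. The latter is increasing and convex in $v$, and equals $\lambda$ at $v=1/3$. Its tangent at that point gives (20).

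For the Student-$t$ density, put $v=z^2/(\delta+z^2)$. Then $z\psi=(\delta+1)v$ and

$$
f''/f=\frac{\delta+1}{\delta}(1-v)\{(\delta+3)v-1\}.
$$

This is concave in $v$ and crosses zero upwards at $v=1/(\delta+3)$. Its tangent there gives (20) with $(\delta+1)/(\delta+3)$ in place of $\lambda$, and hence with $\lambda$.

Fix $(\delta,\gamma)$. Let $s_j=1+\gamma$ if $r_j<0$ and $s_j=1-\gamma$ otherwise. Put $z_j=r_j/(\sigma s_j)$ and $L=\prod_jf(z_j)$. Since $f'(0)=0$, the bounded function $L$ has a Lipschitz gradient in $\mathbf r$. Moreover, $\sigma\partial_\sigma L=L\sum_jz_j\psi(z_j)$. By (20), almost everywhere,

$$
\Delta_{\mathbf r}L=\frac L{\sigma^2}\sum_j\frac{f''(z_j)}{s_j^2f(z_j)}\le\frac c{\sigma^2}\Big\{\frac{\sigma\partial_\sigma L}{(1-\gamma_0)^2}-\frac{n\lambda L}{(1+\gamma_0)^2}\Big\}.
$$

For $d>0$, integration by parts gives $\int_d^\infty\sigma^{-k-2}\partial_\sigma L\,d\sigma\le(k+2)\int_d^\infty\sigma^{-k-3}L\,d\sigma$. Under the stated bound on $k$, the bounded continuous function $\int_d^\infty\sigma^{-k-1}L\,d\sigma$ therefore has a nonpositive distributional Laplacian, and so is superharmonic. Let $d\downarrow0$, and then integrate over $\mu$, $\delta$ and $\gamma$. By property 2 of Section 2, $M$ is superharmonic. ∎

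*Proof of Corollary 2.* Let $\nu$ be the product over $j$ of measures on the sets $I_j-\beta_0x_j$, taking a unit mass for a point and Lebesgue measure for an interval. In (14), replace $K$ by

$$
K(\mathbf r)=\iint M(\mathbf v+\mathbf r-\mathbf W_1\boldsymbol\eta_1)\,\nu(d\mathbf v)\,d\boldsymbol\eta_1 .
$$

This function is determined by $(\mathbf W,\mathcal E)$. It is positive, superharmonic and invariant under $\mathcal C(\mathbf W)$, and the marginal likelihood of $\beta$ is $K((\beta_0-\beta)s\mathbf Z)$. The proof of Theorem 1 now gives (i) without change.

The Bayes factor is $\int K((\beta_0-\beta)s\mathbf Z)\,\pi(d\beta)/K(\mathbf 0)$, so (ii) follows from (2) and Markov's inequality. For (iii), bound each censored factor of the likelihood by one, as in [16]. The propriety argument of S3 then applies to the uncensored observations, with $k-n_c$ in place of $k$. ∎

### S5. Proofs of Theorem 3 and Corollary 3

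*Proof of Theorem 3.* **Step 1: the inequalities (11).** By a translation we may assume that $\mathbb E\varepsilon=0$, so that $A(m)-B(m)=m$.

Suppose that $A(m_0)=0$. Smoothness of $G$ then gives $G(m_0)=G'(m_0)=0$, and so $B(m_0)>0$. As $t\downarrow0$ we have $A(m_0+t)=o(t^2)$ and $B(m_0+t)=B(m_0)-t+o(t)$, which contradicts the minimality of $H(m_0)$. Thus $A(m_0)>0$. Similarly $B(m_0)>0$, and it follows that $|m_0|<h$.

For $|m|\le h$ we claim that

$$
A(m)\ge\frac{(h+m)^2}{4h},\qquad B(m)\ge\frac{(h-m)^2}{4h},
$$

with equality at $m_0$. The two inequalities are equivalent because $A-B=m$. If they failed we would have $H(m)<h$, and if they were strict we would have $H(m)>h$. This proves the claim.

Now $A'=G$ near $m_0$. Comparing first and second derivatives at the point of contact gives

$$
\tau_0=G(m_0)=\sqrt{A(m_0)/h},\qquad G'(m_0)\ge\frac1{2h}.
$$

The first identity says that $\tau_0$ is the unique minimiser in (10) at $m=m_0$. The second says that $\omega\ge1/2$. Finally,

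$$
\operatorname{Var}(\varepsilon)=2\int_{-\infty}^0A(m)\,dm+2\int_0^\infty B(m)\,dm\ge h^2/3 .
$$

**Step 2: concentration of $\tau$.** Centre the nonconstant covariates at their means, which changes neither $\beta$ nor $V$. Let $\boldsymbol\theta$ be the coefficient vector minus its true value. Put

$$
A_n(\boldsymbol\theta)=\frac1n\sum_j(\mathbf X_j^\top\boldsymbol\theta-\varepsilon_j)_+,\qquad B_n(\boldsymbol\theta)=\frac1n\sum_j(\varepsilon_j-\mathbf X_j^\top\boldsymbol\theta)_+,\qquad S_n=\frac{A_n}\tau+\frac{B_n}{1-\tau}.
$$

The posterior density of $(\tau,\boldsymbol\theta)$ is proportional to $\pi(\tau)S_n^{-k}$.

Almost surely, the convex functions $A_n$ and $B_n$ converge to their expectations uniformly on compact sets. By Jensen's inequality these expectations are at least $A(m)$ and $B(m)$, where $m$ is the intercept of $\boldsymbol\theta$. Since $\Sigma$ is nonsingular, $n^{-1}\sum_j|\mathbf X_j^\top\boldsymbol\theta|$ is eventually bounded below by a positive multiple of $|\boldsymbol\theta|$. Together these facts give $S_n\ge A_n+B_n\ge c(1+|\boldsymbol\theta|)$ for some $c>0$ and all large $n$.

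Suppose that $S_n(\tau_n,\boldsymbol\theta_n)\le h+o(1)$ along a subsequence. Then $\boldsymbol\theta_n$ is bounded. The intercept $m$ of any limit point satisfies $H(m)\le h$, so $m=m_0$. Step 1 then forces $\tau_n\to\tau_0$.

Hence, for each $d>0$, there is a $d'>0$ such that eventually $S_n\ge\max\{h+2d',\,c(1+|\boldsymbol\theta|)\}$ on $\{|\tau-\tau_0|\ge d\}$. The integral of $\pi(\tau)S_n^{-k}$ over this set is $O((h+2d')^{-k})$. On the other hand, eventually $S_n\le h+d'$ on a fixed open set. We may therefore choose $d_n\to0$ such that $\Pi(|\tau-\tau_0|>d_n\mid\mathbf y)\to0$ in probability.

**Step 3: the posterior given $\tau$.** We use a standard convexity argument, as in [13]. All statements in this step are uniform over $|\tau-\tau_0|\le d_n$. Write $g_0=G'(m_0)>0$, and let $\boldsymbol\theta_\tau$ have intercept $G^{-1}(\tau)$ and zero slopes. Define

$$
C_n(\boldsymbol\theta)=\sum_j\rho_\tau(\varepsilon_j-\mathbf X_j^\top\boldsymbol\theta),\qquad D_n(\mathbf v)=C_n(\boldsymbol\theta_\tau+\mathbf v/\sqrt n)-C_n(\boldsymbol\theta_\tau).
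$$

The convex function $D_n$ has the subgradient

$$
n^{-1/2}\sum_j\mathbf X_j\big[I\{\varepsilon_j\le G^{-1}(\tau)+\mathbf X_j^\top\mathbf v/\sqrt n\}-\tau\big].
$$

Its expectation tends to $g_0\Sigma\mathbf v$ by dominated convergence, because $|G(t+s)-G(t)|\le C|s|$ for all $s$ and all $t$ near $m_0$.

The functions $\mathbf X_1\{I(\varepsilon_1\le\mathbf X_1^\top\boldsymbol\theta)-\tau\}$ form a Donsker class, since half-spaces form a Vapnik–Chervonenkis class and $\mathbf X_1$ is square integrable [21, Sections 2.5–2.6]. They are also $L^2$-continuous in $(\tau,\boldsymbol\theta)$ at $(\tau_0,\boldsymbol\theta_{\tau_0})$. By asymptotic equicontinuity, the subgradient equals $-\mathbf R_n+g_0\Sigma\mathbf v+o_P(1)$ uniformly for bounded $\mathbf v$, where

$$
\mathbf R_n=n^{-1/2}\sum_j\mathbf X_j\{\tau_0-I(\varepsilon_j\le m_0)\}\Rightarrow N(0,\tau_0(1-\tau_0)\Sigma).
$$

Integrating along segments gives $D_n(\mathbf v)=-\mathbf v^\top\mathbf R_n+g_0\mathbf v^\top\Sigma\mathbf v/2+o_P(1)$, uniformly for bounded $\mathbf v$.

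Given $\tau$, the posterior density of $\mathbf v$ is proportional to $\{1+D_n(\mathbf v)/C_n(\boldsymbol\theta_\tau)\}^{-k}$, and

$$
k/C_n(\boldsymbol\theta_\tau)\to\zeta=\frac{\vartheta}{\tau_0(1-\tau_0)h}.
$$

On bounded sets this unnormalised density is therefore $\exp\{\zeta(\mathbf v^\top\mathbf R_n-g_0\mathbf v^\top\Sigma\mathbf v/2)\}+o_P(1)$.

To control the tails, take a large radius $R$. With probability close to one, $D_n(\mathbf v)\ge|\mathbf v|$ on $|\mathbf v|=R$, and by convexity this extends to $|\mathbf v|\ge R$. There, for large $n$, the unnormalised density is at most

$$
\Big(1+\frac{\zeta|\mathbf v|}{2k}\Big)^{-k}\le\Big(1+\frac{\zeta|\mathbf v|}{2(p+1)}\Big)^{-p-1},
$$

which is integrable on $\mathbb R^p$. The conditional posterior of $\mathbf v$ is thus within $o_P(1)$ in total variation of $N(\Sigma^{-1}\mathbf R_n/g_0,\ \Sigma^{-1}/(\zeta g_0))$.

The coordinate of $\mathbf v$ that corresponds to $\beta$ is $\sqrt n(\beta-\beta_0)$ for every $\tau$. By Step 2, its marginal posterior is asymptotically normal with variance $\tau_0(1-\tau_0)hV/(\vartheta g_0)$. The centre of this normal distribution converges in law to $N(0,\tau_0(1-\tau_0)V/g_0^2)$. The ratio of the two variances is $\omega/\vartheta$, and (12) follows. When $\gamma$ is fixed, Step 3 applies directly with $\tau=\tau_0$. ∎

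*Proof of Corollary 3.* (i) The coverage statement follows from (11) and (12). For least squares, $\sqrt n$ times the length tends to $2z\{V\operatorname{Var}(\varepsilon)\}^{1/2}$. The squared ratio of lengths therefore tends to

$$
\frac{2\tau_0(1-\tau_0)h^2}{\omega\operatorname{Var}(\varepsilon)}\le12\,\tau_0(1-\tau_0)\le3 .
$$

A two-piece Laplace $G$ is regular, with $m_0$ its mode, because the Kullback–Leibler divergence vanishes only at the true density. In this case $\omega=1$ and $\operatorname{Var}(\varepsilon)=h^2\{\tau_0^2+(1-\tau_0)^2\}$, which gives the stated ratio.

(ii) It remains to find regular distributions with $\omega$ arbitrarily close to 1/2. Let $G_1$ be uniform on $[-1,1]$, let $G_2$ be standard Laplace, and put $G=(1-d)G_1+dG_2$ with $0<d<1$. The corresponding functions (10) satisfy $H_1(m)=\max\{1,|m|\}$, and $H_2(m)>H_2(0)=2$ for $m\ne0$.

Since (10) is an infimum of linear functionals of $G$, we have $H\ge(1-d)H_1+dH_2$. By symmetry, equality holds at $m=0$. So $G$ is regular with $m_0=0$, $h=1+d$ and $G'(0)=1/2$. Hence $\omega=(1+d)/2$, which tends to 1/2 as $d\downarrow0$. The covariates may be taken to be Gaussian, so that Assumption A holds.

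(iii) Let $G$ put masses $(1-d)\tau_0$ at $-1$ and $(1-d)(1-\tau_0)$ at $1$, and spread mass $d$ uniformly over $[-\tau_0,1-\tau_0]$. Then $m_0=0$, $G'(0)=d$ and $h\le2$. Thus $\omega\le2d$, and the limiting coverage in (12) tends to zero with $d$. ∎

## References

[1] I. Andrews, H. Barnhard and J. Carlson, *True and pseudo-true parameters*, arXiv:2604.15563 (2026).

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] A.K. Bera, A.F. Galvao, G.V. Montes-Rojas and S.Y. Park, *Asymmetric Laplace regression: maximum likelihood, maximum entropy and quantile regression*, J. Econom. Methods 5 (2016), pp. 79–101.

[4] E. Candès, Y. Fan, L. Janson and J. Lv, *Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection*, J. R. Stat. Soc. B 80 (2018), pp. 551–577.

[5] T.J. DiCiccio, T.A. Kuffner and G.A. Young, *A simple analysis of the exact probability matching prior in the location-scale model*, Amer. Statist. 71 (2017), pp. 302–304.

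[6] C. Fernández and M.F.J. Steel, *Bayesian regression analysis with scale mixtures of normals*, Econometric Theory 16 (2000), pp. 80–101.

[7] R.A. Fisher, *Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population*, Biometrika 10 (1915), pp. 507–521.

[8] D. Han, G. Kobayashi and S. Sugasawa, *Robust Bayesian quantile regression: targeted and calibrated posterior inference*, arXiv:2608.25186 (2026).

[9] J.L. Hodges and E.L. Lehmann, *The efficiency of some nonparametric competitors of the t-test*, Ann. Math. Statist. 27 (1956), pp. 324–335.

[10] B.J.K. Kleijn and A.W. van der Vaart, *The Bernstein–von Mises theorem under misspecification*, Electron. J. Stat. 6 (2012), pp. 354–381.

[11] G.S. Mudholkar and A.D. Hutson, *The epsilon-skew-normal distribution for analyzing near-normal data*, J. Statist. Plann. Inference 83 (2000), pp. 291–309.

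[12] U.K. Müller, *Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix*, Econometrica 81 (2013), pp. 1805–1849.

[13] D. Pollard, *Asymptotics for least absolute deviation regression estimators*, Econometric Theory 7 (1991), pp. 186–199.

[14] D. Rossell and F.J. Rubio, *Tractable Bayesian variable selection: beyond normality*, J. Amer. Statist. Assoc. 113 (2018), pp. 1742–1758.

[15] F.J. Rubio and M.F.J. Steel, *Inference in two-piece location-scale models with Jeffreys priors*, Bayesian Anal. 9 (2014), pp. 1–22.

[16] F.J. Rubio and K. Yu, *Flexible objective Bayesian linear regression with applications in survival analysis*, J. Appl. Stat. 44 (2017), pp. 798–810; arXiv:1605.01889.

[17] K. Sriram, *A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density*, Statist. Probab. Lett. 107 (2015), pp. 18–26.

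[18] C.M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981), pp. 1135–1151.

[19] N. Syring and R. Martin, *Calibrating general posterior credible regions*, Biometrika 106 (2019), pp. 479–486.

[20] M. Tanaka, *Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching*, arXiv:2610.39684 (2026).

[21] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[22] Y. Yang, H.J. Wang and X. He, *Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood*, Int. Stat. Rev. 84 (2016), pp. 327–344.

[23] K. Yu and R.A. Moyeed, *Bayesian quantile regression*, Statist. Probab. Lett. 54 (2001), pp. 437–447.
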